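# Estimating the Minimal Error of Tchebycheff Approximation from Logarithmically Many Noisy Values

Claude

*Autonomous unpublished manuscript*

Let $f\in C[-1,1]$ satisfy $|f|\le1$, have divided differences of order $N+1$ of one sign, and be observable with centred noise of bounded variance. We ask how many observations a randomized procedure needs to estimate the error of best uniform approximation of degree $N$ to a fixed accuracy $\varepsilon\le1/5$. As $N\to\infty$, the exact order is $\log N$ for sequential procedures and $\log N\log\log N$ for non-sequential ones. The proof also gives a two-sided formula for this error when $f^{(N+1)}$ is continuous and of one sign.

## 1. Introduction

Remes methods find a best uniform approximation and its error together, by moving $N+2$ points towards an alternant. Pantel [11] and Walk [12] adapted them to functions whose values are observed with noise. Walk assumes that the basis functions together with $f$ satisfy Haar's condition. His example is approximation by polynomials of degree $N$ when $f^{(N+1)}$ does not vanish. For fixed $N$ he estimates the minimal error at the rate $n^{-1/2}$. Each step uses $3N+2$ function values, and the sign of the levelled error must be known or estimated.

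We ask how the number of observations must grow with $N$ if only the minimal error, or only this sign, is wanted. A nearly best polynomial costs at least a multiple of $N$ observations, and for some Haar systems the minimal error does too (see the final remarks). For algebraic polynomials the answer is logarithmic. Take functions bounded by $1$ whose divided differences of order $N+1$ have one sign, noise of variance at most $1$, and $\varepsilon\le1/5$. Then the following holds for sequential randomized procedures (Sect. 5).

- If $N\ge6$ and the minimal error is at least $\varepsilon$, the number of observations needed to find the sign has the exact order $\varepsilon^{-2}\log N$.
- The number needed to estimate the minimal error within $\varepsilon$ lies between $c\,\varepsilon^{-2}\log N$ and $C_q\,\varepsilon^{-2-1/q}(\log1/\varepsilon)^4\log N$, for all integers $q\ge1$ and $N\ge2q+6$.

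For non-sequential procedures all these bounds acquire a factor $\log\log N$. The reason for the logarithm is that, after a suitable polynomial is subtracted, $f(\cos\theta)$ is an oscillation of frequency $N$ whose complex amplitude is smooth on each dyadic range of $\sin\theta$ (Sect. 4). About $\log N$ such ranges matter.

The deterministic basis is a formula for the minimal error, up to absolute constant factors, for $N\ge6$ and continuous $f^{(N+1)}\ge0$ (Sect. 3). Bernstein's classical bounds use the minimum and maximum of $f^{(N+1)}$ (see [9]) and can be arbitrarily far apart. Order formulas are known for trigonometric series with monotone coefficients (Bari, Gheit; see Belov [1]), but our Tchebycheff coefficients need be neither monotone nor positive. The formula was suggested by Widom's criterion for Hankel matrices of moments [13] and by the Carathéodory–Fejér method [6]. Neither is used in the proof.

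Estimating the quality of a fit from fewer data than the fit requires is a known idea for errors in the mean. Kong and Valiant [7] use $O(\sqrt d)$ samples for isotropic linear regression in dimension $d$, and Blum and Hu [2] treat unions of intervals. In the uniform norm, recent work on noisy data constructs a polynomial [8] or minimizes a convex function [3]; the latter problem is close to our case $N=1$. We know of no earlier estimate of the minimal error from fewer observations than the degree.

## 2. The Model

Let $\|\cdot\|$ be the maximum norm, $\Pi_N$ the polynomials of degree at most $N$, and $E(f)=\min_{P\in\Pi_N}\|f-P\|$. Let $\mathcal C_N$ be the cone of $f\in C[-1,1]$ with nonnegative divided differences of order $N+1$, and put
$$\mathcal F_N=\{f\in\mathcal C_N\cup(-\mathcal C_N):\ \|f\|\le1\}.$$
This class contains every $f$ with $\|f\|\le1$ for which $1,t,\dots,t^N,f$ satisfy Haar's condition. The *sign* of $f\in\mathcal F_N\setminus\Pi_N$ is $+$ if $f\in\mathcal C_N$ and $-$ otherwise. Up to the factor $(-1)^{N+1}$, it is the sign required in [12, (8)].

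The reflection $\check f(t)=(-1)^{N+1}f(-t)$ preserves $\mathcal C_N$. Every $f\in\mathcal C_N$ is a uniform limit of polynomials with nonnegative $(N+1)$th derivative, namely its Bernstein polynomials.

A procedure chooses points $t_1,t_2,\dots$, using the past and fresh random numbers, and observes $Y_j=f(t_j)+U_j$. We assume
$$\mathbb E(U_j\mid\mathfrak A_j)=0,\qquad \mathbb E(U_j^2\mid\mathfrak A_j)\le1,$$
where $\mathfrak A_j$ is the history up to and including the choice of $t_j$. The procedure is *non-sequential* if the observed values are not used in choosing the points.

Let $n_{\rm err}(N,\varepsilon)$ be the least number of observations with which some procedure estimates $E(f)$ within $\varepsilon$ with probability at least $3/4$, for all $f\in\mathcal F_N$ and all such noise. Define $n_{\rm sgn}(N,\varepsilon)$ in the same way for finding the sign of those $f\in\mathcal F_N$ with $E(f)\ge\varepsilon$. The letters $c,C$ denote positive absolute constants, and $C_p,C_q$ depend only on their index.

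We need two statistical tools. The first is the median of means [10]. The second is a variant of known methods for finding a maximum from noisy data [4, 5].

**Lemma 1.** *Let $\Lambda$ be a known linear functional on $C[-1,1]$ of norm at most $M$. Let $0<\eta\le M$, $0<\delta\le1/2$ and $\|f\|\le1$. Then $CM^2\eta^{-2}\log(1/\delta)$ non-sequential observations give an estimate of $\Lambda(f)$ whose error exceeds $\eta$ with probability at most $\delta$, conditionally on the past.*

*Proof.* Write $\Lambda(f)=\|\Lambda\|\int sf\,d\lambda$ with a probability measure $\lambda$ and $s=\pm1$, and draw the $t_j$ from $\lambda$. Given the past, $\|\Lambda\|s(t_j)Y_j$ has mean $\Lambda(f)$ and variance at most $2M^2$. An average of $\lceil8M^2/\eta^2\rceil$ such terms errs by more than $\eta$ with conditional probability at most $1/4$. Take the median of $C\log(1/\delta)$ averages. ∎

**Lemma 2.** *Let $e_1,\dots,e_M$ be real numbers. Suppose that, for all $m$ and $r\ge1$, a trial of at most $rn_1$ observations estimates $e_m$, with error exceeding $\eta$ with conditional probability at most $8^{-r}$. Then $40Mn_1$ observations suffice to estimate $\max e_m$ within $\eta$ with probability at least $3/4$. If the trials are non-sequential, then $CMn_1\log(2M)$ non-sequential observations suffice.*

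*Proof.* Start with all $V_m=+\infty$, and repeatedly choose an index with the largest $V_m$. When $m$ is chosen for the $r$th time, run its trial with parameter $r$, charge $r$, and replace $V_m$ by the minimum of $V_m$ and the result. Stop when the total charge is at least $20M$, and return $\max V_m$. The total charge is at most $40M$.

With probability at least $6/7$, all trials of a fixed maximizing index are accurate. The output is then at least $\max e_m-\eta$.

If the output exceeds $\max e_m+\eta$, then every trial was spent on an index all of whose earlier trials were inaccurate. The expected total charge of such trials is at most $M\sum_r r8^{1-r}<2M$. So this case has probability at most $1/10$, and $1/7+1/10<1/4$.

For the last assertion, run one trial for each $m$ with $8^{r}\ge4M$. ∎

## 3. Order of the Minimal Error

We identify $f(t)$ with the even function $F(\theta)=f(\cos\theta)$ and put $a_k=\pi^{-1}\int_{-\pi}^{\pi}F(\theta)e^{ik\theta}d\theta$. For $f\in C^{N+1}[-1,1]$ with $f^{(N+1)}\ge0$, define on $(-1,1)$
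$$d\nu(\xi)=\frac{2\,(1-\xi^2)^{N+1/2}}{\pi\,(2N+1)!!}\,f^{(N+1)}(\xi)\,d\xi,\qquad \tau=\sqrt{\frac{1-\xi^2}{N}},\qquad \rho=1-|\xi|+\tau,$$
and set
$$\Gamma=\sup_{b>0}\frac{\nu\{\rho\le b\}}{b},\qquad \Gamma_0=\int_{\rho\le1/N}\frac{d\nu}{\rho}.$$

With $\gamma=N/(N+1)$, define the following real functionals on $C[-1,1]$:
$$\Lambda_b(f)=\frac b\pi\int_{-\pi}^{\pi}\frac{F(\theta)e^{i(N+1)\theta}}{(1+b-e^{i\theta})^2}\,d\theta\quad(b>0),$$
$$\Lambda_0(f)=f(1)-\frac{a_0}2-\sum_{k\ge1}\min(1,\gamma^{k-N})\,a_k .$$
Let $\mathcal L$ consist of $f\mapsto\Lambda_b(f)$ and $f\mapsto\Lambda_b(\check f)$, where $b=0$ or $b$ is a power of $2$ in $[1/N,2]$. It has $O(\log N)$ members.

**Theorem 1.** *Let $N\ge6$.*

(a) *If $f\in C^{N+1}[-1,1]$ and $f^{(N+1)}\ge0$, then*
$$c\,(\Gamma+\Gamma_0)\le E(f)\le C\,(\Gamma+\Gamma_0).$$

(b) *Each $\Lambda\in\mathcal L$ has norm at most $6$, vanishes on $\Pi_N$ and is nonnegative on $\mathcal C_N$. For all $f\in\mathcal C_N$,*
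$$E(f)\le C\max_{\Lambda\in\mathcal L}\Lambda(f).$$

*Proof.* By approximation, we may assume throughout that $f$ is as in (a).

*Step 1: the coefficients as moments.* Modulo $\Pi_N$, we have $f(t)=\frac1{N!}\int(t-\xi)_+^Nf^{(N+1)}(\xi)\,d\xi$. Let $\xi=\cos\phi$ and $j\ge0$. Substitute $w=e^{i\theta}$ and replace the arc by its chord:
$$\int_{-\phi}^{\phi}(\cos\theta-\xi)^Ne^{i(N+1+j)\theta}d\theta=\frac1{2^Ni}\int_{e^{-i\phi}}^{e^{i\phi}}(w^2-2\xi w+1)^Nw^j\,dw=\frac1{2^N}\int_{-\sin\phi}^{\sin\phi}(1-\xi^2-y^2)^N(\xi+iy)^j\,dy.$$
(This is a form of Laplace's integral for ultraspherical polynomials.) Let $\kappa(u)$ be the probability density proportional to $(1-u^2/N)_+^N$. Put $w=\xi+i\tau u$, and let $\langle\cdot\rangle$ denote the mean over $u$ with density $\kappa$. Since $\int_{-1}^1(1-y^2)^Ndy=2^{N+1}N!/(2N+1)!!$, we obtain
$$a_{N+1+j}=\int\langle w^j\rangle\,d\nu(\xi)\qquad(j\ge0).\tag{1}$$

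*Step 2: the lower bound.* The functionals vanish on $\Pi_N$. For $b>0$,
$$\|\Lambda_b\|\le\frac b\pi\int_{-\pi}^\pi|1+b-e^{i\theta}|^{-2}d\theta=\frac2{2+b}\le1.$$
For $\Lambda_0$, write $\min(1,\gamma^{|k|-N})=\gamma^{|k|-N}-(\gamma^{|k|-N}-1)_+$. Both sequences are convex for $k\ge0$ and tend to zero. They are therefore the Fourier coefficients of nonnegative kernels [14, Chap. V, §1], with masses at most $e$ and $e-1$. Hence $\|\Lambda_0\|\le2e<6$.

The function $-u\kappa'(u)$ is a probability density with second moment $3N/(2N+3)<3/2$. For $\beta>0$, integration by parts and Jensen's inequality give
$$\langle(\beta-i\tau u)^{-2}\rangle=\int\kappa(u)\,\frac{d}{du}\frac{u}{\beta^2+\tau^2u^2}\,du=\int\frac{-u\kappa'(u)}{\beta^2+\tau^2u^2}\,du\ge\frac1{\beta^2+\frac32\tau^2}.$$
Expanding $\Lambda_b$ in terms of the $a_k$ and using (1), we find
$$\Lambda_b(f)=b\int\langle(1+b-w)^{-2}\rangle\,d\nu\ge\int\frac{b\,d\nu}{(b+1-\xi)^2+\frac32\tau^2}\ge\frac{\nu\{\xi\ge0,\ \rho\le b\}}{6b}.\tag{2}$$
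Since $\sum|a_k|<\infty$, we also have
$$\Lambda_0(f)=\sum_{j\ge0}(1-\gamma^{j+1})a_{N+1+j}=\int_0^{1/N}\Lambda_b(f)\,\frac{db}b\ge\frac16\int_{\xi\ge0,\ \rho\le1/N}\frac{d\nu}\rho .\tag{3}$$
The last step uses the first inequality in (2), keeping only $b\le\rho$.

Reflection treats $\xi\le0$. Note that $\rho\le2$, and that $\nu\{\rho\le b\}/b\le\Gamma_0$ for $b\le1/N$. Thus (2) and (3) give the asserted nonnegativity, and
$$\Gamma+\Gamma_0\le C\max_{\Lambda\in\mathcal L}\Lambda(f)\le CE(f).\tag{4}$$
It remains to prove the upper bound in (a).

*Step 3: smoothness of the coefficient sequence.* For later use, let $p\ge1$ be any integer with $N\ge2p+4$, and put $\sigma=p+2$. We claim that for $0\le\xi<1$, $0\le s\le p$ and $j\ge0$,
$$|\langle w^j(1-w)^s\rangle|\le C_p\,\rho^s\min\{1,((j+1)\rho)^{-\sigma}\}.\tag{5}$$

Since $\sigma\le N/2$, the function $(1-u^2/N)^{-\sigma}\kappa(u)$ and the derivatives of $\kappa$ of orders $0,\dots,\sigma$ are bounded by $C_p(1+|u|)^\sigma e^{-u^2/2}$. On the support of $\kappa$,
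$$|1-w|\le\rho(1+|u|),\qquad 1-|w|^2\ge(1-\xi)(1-u^2/N).$$
These facts give the bound $C_p\rho^s$, which settles $j=0$. For $j\ge1$, the inequality $|w|^j\le C_p\,(j(1-|w|^2))^{-\sigma}$ gives the further bound $C_p\rho^s(j(1-\xi))^{-\sigma}$.

Next write
$$w^j=(i\tau)^{-\sigma}\frac{j!}{(j+\sigma)!}\,\partial_u^\sigma w^{j+\sigma}$$
and integrate by parts $\sigma$ times. There are no boundary terms. Because $\tau\le\rho$, every $u$-derivative of $(1-w)^s$ is at most $C_p\rho^s(1+|u|)^s$. This gives the bound $C_p\rho^s((j+1)\tau)^{-\sigma}$. One of $1-\xi$ and $\tau$ is at least $\rho/2$, so (5) follows.

Put $\mu_j=\int_{\xi\ge0}\langle w^j\rangle\,d\nu$, and let $\check\mu_j$ be the same quantity for $\check f$. Then $a_{N+1+j}=\mu_j+(-1)^j\check\mu_j$. Integrate (5) over the dyadic ranges of $(j+1)\rho$, using $\nu\{\rho\le b\}\le\Gamma b$. For the differences of order $s$ this yields
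$$|\Delta^s\mu_j|+|\Delta^s\check\mu_j|\le C_p\,\Gamma\,(j+1)^{-1-s}\qquad(0\le s\le p).\tag{6}$$

Fix a nonincreasing $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\varphi(x)=\chi(x)-\chi(2x)$ and
$$G_l(\theta)=\sum_{j\ge1}\varphi(2^{-l}j)\,a_{N+j}\,e^{ij\theta}\qquad(l\ge0).$$
Then, for $0\le k\le p$ and $0\le\theta\le\pi$,
$$|G_l^{(k)}(\theta)|\le C_p\,\Gamma\,2^{lk}\min\{1,(2^l\sin\theta)^{-p}\}.\tag{7}$$
The bound $C_p\Gamma2^{lk}$ is immediate from (6), and it suffices if $2^l<4p$. Otherwise, (6) and Leibniz's rule show that the $p$th difference of $j^k\varphi(2^{-l}j)\mu_{j-1}$ has $O(2^l)$ nonzero terms, each at most $C_p\Gamma2^{l(k-1-p)}$. Summation by parts bounds the part of $G_l^{(k)}$ coming from $\mu$ by $C_p\Gamma2^{l(k-p)}|1-e^{i\theta}|^{-p}$. The part coming from $\check\mu$ has the same bound with $|1+e^{i\theta}|$. Since $|1\pm e^{i\theta}|\ge\sin\theta$, (7) follows.

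*Step 4: the upper bound.* Let $2^{l_0}\le N<2^{l_0+1}$. For any continuous $f$, define
$$R=F-\frac{a_0}2-\sum_{k\ge1}\chi\big(2^{-l_0}(k-N)\big)a_k\cos k\theta=\sum_{l>l_0}\operatorname{Re}(e^{iN\theta}G_l),$$
$$g=R-2\sin N\theta\sum_{l\le l_0}\operatorname{Im}G_l.\tag{8}$$
The series for $R$ converges uniformly, because its partial sums are differences of smooth de la Vallée Poussin means of $F$. As in Fejér's classical polynomials, frequencies have been reflected in $N$:
$$F-g=\frac{a_0}2+\sum_{k=1}^Na_k\cos k\theta+\sum_{l\le l_0}\operatorname{Re}(e^{-iN\theta}G_l).$$
The last sum contains only terms $\cos(N-j)\theta$ with $1\le j<2N$. Hence $f-g\in\Pi_N$.

The sine polynomial $\operatorname{Im}G_l$ vanishes at $0$ and $\pi$, so Bernstein's inequality gives
$$|\operatorname{Im}G_l(\theta)|\le C\,2^l\sin\theta\,\|G_l\|.\tag{9}$$
Together with (7) for $p=1$, this implies
$$\sum_l|\operatorname{Im}G_l(\theta)|\le C\Gamma\sum_l\min\{2^l\sin\theta,(2^l\sin\theta)^{-1}\}\le C\Gamma.\tag{10}$$
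Finally, (1) and (5) with $p=1$ give
$$\|R\|\le\sum_{j>N/2}|a_{N+j}|\le C\int_{\rho\le1/N}\frac{d\nu}\rho+C\int_{\rho>1/N}\frac{d\nu}{N^2\rho^3}\le C(\Gamma_0+\Gamma).$$
Thus $E(f)\le\|g\|\le C(\Gamma+\Gamma_0)$. With (4), this proves both parts. ∎

## 4. Localization

Theorem 1 determines $E(f)$ up to a constant factor. To reach arbitrary accuracy we study the remainder $g$ of (8), which depends linearly on $f$ and satisfies $E(g)=E(f)$. In this section $q\ge1$ is an integer, $N\ge2q+6$, $0<\varepsilon\le1/5$ and $f\in\mathcal F_N$.

**Lemma 3.** (a) *$\|g\|\le C_0$ for an absolute constant $C_0$.*

(b) *On $(0,\pi)$ we have $g=\operatorname{Re}(e^{iN\theta}A(\theta))$, where $|A^{(q)}(\theta)|\le C_q(\sin\theta)^{-q}$.*

(c) *For each $\theta\in[0,\pi]$ there is a linear functional, independent of $f$ and of norm at most $C\log(1/\varepsilon)$, whose value at $f$ is within $C\varepsilon$ of $g(\theta)$.*

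*Proof.* By (4) and approximation, (7) and (10) hold on $\mathcal F_N$ with $\Gamma$ replaced by $1$. Multipliers that are dilates of a smooth compactly supported function have uniformly bounded $L^1$ kernels. Hence the maps $f\mapsto R$ and $f\mapsto G_l$ have norm at most $C$ on $C[-1,1]$. With (10), this gives (a).

For (b), take $A=2i\sum_{l\le l_0}\operatorname{Im}G_l+\sum_{l>l_0}G_l$ and sum (7) with $p=q+1$ and $k=q$.

For (c), omit from the sum in (8) the terms with $2^l\sin\theta>1/\varepsilon$. By (7), this changes the value by at most $C\varepsilon$. By (9), the remaining functional has norm at most
$$C+C\sum_{2^l\sin\theta\le1/\varepsilon}\min(1,2^l\sin\theta)\le C\log(1/\varepsilon).\qquad∎$$

Close to the endpoints, near-monotonicity takes the place of smoothness.

**Lemma 4.** *If $v\in\mathcal C_N$ and $1-N^{-2}\le x<y\le1$, then $v(y)\ge v(x)-CN^2(y-x)\|v\|$.*

*Proof.* Let $Z=T_N\circ\ell$, where $\ell$ is affine with $\ell(-1)=-1$ and $\ell(x)=\cos(\pi/2N)$. Then $Z(x)=0$. Since $\ell'\le2$ and $|T_N'|\le CN^2$ on $[-1,1+2N^{-2}]$, we have $Z(y)\le CN^2(y-x)$. There are points $-1=z_0<\dots<z_{N-1}<x$ with $Z(z_j)=(-1)^{N-j}$.

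The function $h=v-v(x)+2\|v\|Z$ lies in $\mathcal C_N$, vanishes at $x$, and satisfies $(-1)^{N-j}h(z_j)\ge0$. In its divided difference at $z_0,\dots,z_{N-1},x,y$, the weight of $z_j$ has sign $(-1)^{N+1-j}$ and the weight of $y$ is positive. Hence $h(y)\ge0$. ∎

We now split the approximation problem into local problems. Let $K$ be the least integer with $2^{-K}\le\varepsilon/N$, and define the *zones*
$$Z_k=\{\theta\in[0,\pi]:\ 2^{-k-1}<\sin\theta\le2^{-k}\}\quad(0\le k<K),\qquad Z_K=\{0,\pi\}.$$
Put $W=\lceil1/\varepsilon\rceil$, and let $J\ge0$ be the largest integer with $2^{JW}\le N/4$. For $0\le m<J$, the *window* $\Omega_m$ is the union of the zones with $(m-1)W\le k<(m+1)W$. The last window $\Omega_J$ is the union of the zones with $k\ge(J-1)W$.

Let $D$ be the largest number of zones in a window. Then
$$D\le CW,\qquad (J+1)D\le C\log(N/\varepsilon).\tag{11}$$
The first bound follows from the maximality of $J$. The second follows from $D=K+1$ if $J=0$, and from $JW\le\log_2N$ otherwise. Define
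$$e_m=\min\Big\{\sup_{\Omega_m}|g-P|:\ P\in\Pi_N,\ \|P\|\le2C_0\Big\}.\tag{12}$$

**Lemma 5.** $\ \max_me_m\le E(f)\le\max_me_m+C\varepsilon.$

*Proof.* The best approximation to $g$ has norm at most $2C_0$, which gives the first inequality. For the second, we join minimizers $P_0,\dots,P_J$ of (12) into one polynomial without raising the degree.

Fix an odd $\psi\in C_c^\infty(\mathbb R)$ with $\psi=1$ on $[1/2,1]$. For a cosine polynomial $P=\sum_{|j|\le N}\hat P_je^{ij\theta}$, put
$$P^\#=\sum_j(1+\psi(j/N))\hat P_je^{ij\theta}.$$
Then $\operatorname{Re}P^\#=P$ and $\|P^\#\|\le C\|P\|$, and $P^\#$ has real coefficients and frequencies in $[-N/2,N]$. For $2^k\le N/4$ let
$$Q_k(\theta)=2^{-k}\sum_{0\le j<2^k}e^{-2ij\theta},\qquad S_kP=\operatorname{Re}(Q_kP^\#).$$
The frequencies of $Q_kP^\#$ lie in $[-N,N]$, so $S_kP\in\Pi_N$. Since $|1-Q_k|\le2^k\sin\theta$ and $|Q_k|\le(2^k\sin\theta)^{-1}$, we have
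$$\big|S_kP-\mathbf 1_{\{2^k\sin\theta\le1\}}P\big|\le C\|P\|\min\{2^k\sin\theta,(2^k\sin\theta)^{-1}\}.\tag{13}$$
Now put
$$P^*=P_0+\sum_{m=1}^J\frac1W\sum_{k=(m-1)W+1}^{mW}S_k(P_m-P_{m-1})\in\Pi_N .$$
Let $\omega_m(\theta)$ be the fraction of integers $k\in((m-1)W,mW]$ with $2^k\sin\theta\le1$, and set $\omega_0=1$, $\omega_{J+1}=0$. Each $k$ occurs only once in $P^*$, and the minima in (13) have a bounded sum over $k$. Therefore
$$\Big|P^*-\sum_{m=0}^J(\omega_m-\omega_{m+1})P_m\Big|\le\frac CW\le C\varepsilon\qquad\text{on }[0,\pi].$$
The sum is a convex combination, so $\|P^*\|\le C$. At a point of a zone, $P_m$ has positive weight only if that zone belongs to $\Omega_m$. Hence
$$|g-P^*|\le\max_me_m+C\varepsilon\tag{14}$$
on all zones and, by continuity, on their closures.

In the variable $t$, the remaining points form two intervals of length at most $\varepsilon^2/N^2$ adjoining $\pm1$. Inequality (14) holds at their ends. The function $g-P^*$ lies in $\pm\mathcal C_N$ and has norm at most $C$. By Lemma 4 and reflection, its values on either interval lie between its values at the ends, up to $C\varepsilon^2$. So (14) holds everywhere, with a larger $C$. ∎

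## 5. Number of Observations

**Theorem 2.** *Let $0<\varepsilon\le1/5$.*

(a) *For $N\ge6$,*
$$c\,\varepsilon^{-2}\log N\le n_{\rm sgn}(N,\varepsilon)\le C\,\varepsilon^{-2}\log N.$$

(b) *For integers $q\ge1$ and $N\ge2q+6$,*
$$c\,\varepsilon^{-2}\log N\le n_{\rm err}(N,\varepsilon)\le C_q\,\varepsilon^{-2-1/q}\Big(\log\frac1\varepsilon\Big)^4\log N.$$

(c) *If only non-sequential procedures are allowed, then* (a) *and* (b) *hold with $\log N$ replaced throughout by $\log N\log\log N$.*

*Proof. Upper bounds for the sign.* By Theorem 1(b), $\max_{\Lambda\in\mathcal L}\Lambda(f)$ is at least $c\varepsilon$ if the sign is $+$, and at most $0$ if it is $-$. Estimate this maximum within $c\varepsilon/3$ by Lemmas 1 and 2, with $O(\log N)$ indices and $n_1=C\varepsilon^{-2}$. This gives the sequential and the non-sequential bound.

*Upper bounds for the minimal error.* We construct trials for the numbers $e_m$. A zone $Z_k$ with $k<K$ consists of at most two intervals of length at most $C2^{-k}$. Divide each into $d=\lceil\varepsilon^{-1/q}\rceil$ equal cells. By Lemma 3(b) and Taylor's formula, on each cell $g$ is within $C_q\varepsilon$ of the $2q$-dimensional real space
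$$\{\operatorname{Re}(e^{iN\theta}B(\theta)):\ B\text{ a complex polynomial in }\theta\text{ of degree}<q\}.$$
In the closed cell, choose $2q$ nodes maximizing the modulus of the interpolation determinant of this space. The Lagrange functions are then bounded by $1$ on the cell. Hence values of $g$ at the nodes with errors at most $C\varepsilon$ determine $g$ on the cell within $C_q\varepsilon$. The two points of $Z_K$ are also taken as nodes.

A window has at most $4qdD$ nodes. In a trial with parameter $r$, estimate $g$ at each node within $C\varepsilon$ by Lemmas 3(c) and 1, with $\delta=8^{-r}/(4qdD)$. Interpolate, and evaluate (12) with the resulting function in place of $g$. With conditional probability at least $1-8^{-r}$, the result is within $C_q\varepsilon$ of $e_m$.

By (11), $\log(1/\delta)\le C_q\,r\log(1/\varepsilon)$. The trial is therefore non-sequential and uses at most $rn_1$ observations, where
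$$n_1=C_q\,D\,\varepsilon^{-2-1/q}(\log1/\varepsilon)^3.$$
By Lemmas 2 and 5 and (11), $E(f)$ is estimated within $C_q\varepsilon$, with probability at least $3/4$, from
$$40(J+1)n_1\le C_q\,\varepsilon^{-2-1/q}(\log1/\varepsilon)^4\log N$$
observations. The non-sequential version costs a further factor $C\log(2J+2)\le C\log\log N$. Finally, replace $\varepsilon$ by $\varepsilon/C_q$.

*Lower bounds.* Let the noise be independent and standard normal. For $0<u\le1$ put
$$v_u(\cos\theta)=-\frac{\sinh u\,\sin\theta\,\sin N\theta}{\cosh u-\cos\theta}.$$
The numerator is a polynomial of degree $N+1$ in $t=\cos\theta$. Division gives
$$v_u(t)\equiv\frac{\sinh^2u\,\sinh Nu}{\cosh u-t}\pmod{\Pi_N},$$
so $v_u^{(N+1)}>0$. Tchebycheff's formula $E(1/(\cosh u-t))=e^{-Nu}/\sinh^2u$ (see [9]) yields $E(v_u)=(1-e^{-2Nu})/2$. Moreover,
$$|v_u|\le\frac{\sinh u\,\sin\theta}{\cosh u-\cos\theta}\le\min\Big\{1,\frac{Cu}\theta,\frac{C\theta}u\Big\}.$$
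Let $M=\lfloor\log_2N\rfloor+1$ and $f_k=5\varepsilon v_{2^{1-k}}$ for $1\le k\le M$. Then
$$f_k\in\mathcal F_N,\qquad E(f_k)>2\varepsilon,\qquad \sum_k|f_k(t)|\le C\varepsilon\quad\text{for all }t.\tag{15}$$

Consider a successful procedure with $n$ observations. Let $\mathbb P_k$ be the law of its run under $f_k$, and $\mathbb P_0$ the law under $f=0$. There is an event $H$ with
$$\mathbb P_0(H)\ge\tfrac12,\qquad \mathbb P_k(H)\le\tfrac14\quad(1\le k\le M).\tag{16}$$
For estimation, take the event that the estimate has modulus at most $\varepsilon$. For the sign, take the more probable answer under $\mathbb P_0$, replacing all $f_k$ by $-f_k$ if that answer is $+$.

By (16), each Kullback–Leibler divergence ${\rm KL}(\mathbb P_0\|\mathbb P_k)$ is at least $c$. The chain rule and (15) give
$$cM\le\sum_k{\rm KL}(\mathbb P_0\|\mathbb P_k)=\tfrac12\,\mathbb E_0\sum_{j\le n}\sum_kf_k(t_j)^2\le Cn\varepsilon^2 .$$
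This proves the sequential lower bounds.

For a non-sequential procedure, condition on its points and let $x_k=(f_k(t_j))_{j\le n}$. By (15), $\sum_{k,l}|x_k\cdot x_l|\le Cn\varepsilon^2$. Suppose that $Cn\varepsilon^2\le\frac1{20}M\log M$. Then the set $I$ of indices with $|x_k|^2\le\frac12\log M$ has at least $0.9M$ elements. The $\chi^2$-divergence of the average of the conditional laws $\mathbb P_k$, $k\in I$, from $\mathbb P_0$ is
$$\frac1{|I|^2}\sum_{k,l\in I}(e^{x_k\cdot x_l}-1)\le\frac{\sqrt M}{|I|^2}\sum_{k,l}|x_k\cdot x_l|\le\frac{\log M}{16\sqrt M}<0.05 .$$
The average of all $M$ laws is therefore within total variation distance $0.1+\frac12\sqrt{0.05}<\frac14$ of $\mathbb P_0$. This remains true after averaging over the points, which contradicts (16). Hence $n\ge c\,\varepsilon^{-2}M\log M$. ∎

*Remark 1.* A polynomial $\hat P$ with $\|f-\hat P\|\le E(f)+\varepsilon$ requires $cN\varepsilon^{-2}$ observations for $N\ge6$, even when $f\in\Pi_N$. By comparison of volumes, the ball of radius $5\varepsilon$ in $\Pi_N$ contains at least $(5/2)^{N+1}$ elements at mutual distances greater than $2\varepsilon$. Each observation with standard normal noise carries information at most $25\varepsilon^2/2$ about such an element, and Fano's inequality gives the bound.

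*Remark 2.* The logarithmic bound does not extend to all Haar systems. Let $h_u(t)=u/(u+1-t)$ and $u_k=Q^{-4k}$, and approximate from the span of $1,h_{u_1},\dots,h_{u_N}$. Each function $v_k=h_{Q^2u_k}-h_{u_k}$ satisfies Haar's condition together with this basis. Since $h_u$ increases with $u$, we have $\sum_k|v_k|\le1$.

Let $Q\to\infty$. At the two points with $1-t=Qu_k$ and $1-t=Q^3u_k$, the values of $v_k$ tend to $1$ and $0$, while each basis function has the same limit at both. The coefficients of elements of the span of norm at most $2$ stay bounded, because evaluation at $t=1$ and at the points $1-Qu_k$ is asymptotically triangular and nonsingular. Thus the minimal error of each $v_k$ exceeds $2/5$ for large $Q$. The argument following (15), with $M=N$, shows that $cN\varepsilon^{-2}$ observations are needed for any class containing $0$ and the functions $5\varepsilon v_k$.

*Remark 3.* Theorem 2(a) is sharp in both $N$ and $\varepsilon$. Theorem 2(b) is sharp in $N$ for each fixed $\varepsilon$, but we have not proved that the factor $\varepsilon^{-1/q}(\log1/\varepsilon)^4$ can be removed. In particular, for fixed $N$ and $\varepsilon\to0$ it does not recover the rate that [12] obtains for an individual smooth function. All bounds count observations, not arithmetic operations.
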